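# Online Facility Location with Self-Generated Advice: A Dichotomy for Uniform Opening Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Online facility location is well understood when service costs form a metric, or when a finite list of candidate facilities is given as advice. We study it with neither assumption. Opening costs are uniform, algorithms are randomized, the adversary is oblivious, and running time is unrestricted. For every service cost function, we prove that the best competitive ratio on $n$ weighted clients is either exactly $n$ for every $n$, or $O(\log^2 n)$. In particular, this holds for unweighted online set cover on every set system. The proof turns any algorithm that slightly beats the trivial one on single-cluster inputs of length $\ell$ into an algorithm for all inputs. For a fixed advantage the resulting ratio is $O(\ell^2\log^2 n)$, and we show that this is optimal in both $\ell$ and $n$. As an application, we obtain a ratio independent of the ambient dimension for online projective clustering of data of bounded diameter.

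## 1 Introduction

A clustering summarizes data by a few representatives. These may be points, but they may also be lines, subspaces or sets. In online facility location, clients arrive one at a time and each must be assigned at once to a representative, called a facility. The algorithm pays a fixed price for each facility it opens and a service cost for each client. We ask for which service costs this can be done competitively.

Two general answers are known. Metric costs allow a logarithmic ratio [Meyerson, 2001], and arbitrary costs allow a ratio of $O(\log m\log n)$ when there are only $m$ facilities [Alon et al., 2006]. Almanza et al. [2021] let machine-learned advice supply the list of facilities. In a metric, they compete within a factor $O(\log|\mathcal S|)$ with the best solution inside the union $\mathcal S$ of the advice sets. Thus no adviser has to be good overall: it is enough that each cluster is served well by some adviser.

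We show that advice of this kind can be generated from the input itself, and that this determines which problems have good online algorithms. The trivial algorithm opens a facility for each client and has ratio $n$. Our main result says that, for every service cost function, the best randomized ratio $R^{\mathrm w}(n)$ on $n$ weighted clients satisfies

$$R^{\mathrm w}(n)=n\ \text{ for all } n,\qquad\text{or}\qquad R^{\mathrm w}(n)=O(\log^2 n),$$

where the hidden constant depends on the cost function. An algorithm with ratio $9.99$ on ten clients therefore implies one with ratio $O(\log^2 n)$ on $n$ clients. Rates such as $\log^3 n$, $\sqrt n$ and $n/2$ never occur. Unweighted set cover is a special case, with $n$ the number of requests.

The result follows from a reduction, which we call OVERHEAR. It runs many copies of a weak algorithm, each of which hears only a few clients, and treats the copies as multiple advice. The weak algorithm only has to work when a single facility serves the whole input cheaply. For clients of unit weight this gives

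$$R_1(n)\le R(n)\le O\big(R_1(n)^2\log^2 n\big),$$

where $R$ is the best ratio and $R_1$ is the best ratio against one-facility solutions. So an objective admits a polylogarithmic ratio if and only if its one-cluster case does.

In Section 4 we show that the reduction is optimal up to a constant factor. We also show that it fails for non-uniform opening costs and for deterministic algorithms. In Section 5 we apply it to projective clustering. Our results concern competitive ratios only. OVERHEAR is not efficient in general, and it does not improve the known bounds for metrics.

**Related Work.** We know of no earlier dichotomy or one-cluster reduction for general service costs. The closest results, and the sources of our tools, are the following.

*Online facility location and advice.* The optimal metric ratio is $\Theta(\log n/\log\log n)$ [Fotakis, 2008]. After Almanza et al. [2021], multiple predictions were studied by Anand et al. [2022] and Lattanzi et al. [2026]. In these works the advice comes from outside the algorithm.

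*Online covering.* The $O(\log m\log n)$ bounds of Alon et al. [2006, 2009] use multiplicative updates and online rounding, and we combine our advisers by their method. Korman [2004] gave a conditional lower bound for polynomial-time algorithms. Doron-Arad and Naor [2026] and Levin [2026] gave unconditional lower bounds in terms of $m$. Better algorithms are known for structured set systems [Bhore et al., 2026]. For buy-at-bulk network design, Ene et al. [2015] reduce many sinks to one, which is similar in spirit to our reduction.

*Online learning.* Indexing experts by the few rounds in which a mistake-bounded learner [Littlestone, 1988] is corrected is due to Ben-David et al. [2009]; see also Hanneke et al. [2023]. Our advisers follow this idea. To handle real-valued costs and randomized weak algorithms, we add quantiles and an importance-weighted form of Meyerson's coin. The weak-to-strong statement is analogous to boosting [Schapire, 1990].

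*Projective clustering.* Online approximation by one subspace is studied by Bhaskara et al. [2019], and streaming projective clustering by Kerber and Raghvendra [2015]. Our one-cluster algorithm uses a determinant potential, as in Cohen et al. [2016].

## 2 Preliminaries

An *objective* consists of a set $U$ of clients, a set $X$ of facilities, and a service cost $d:U\times X\to[0,\infty]$. The algorithm knows all three. The sets may be infinite, and we only require that $d_{\min}(p):=\inf_x d(p,x)$ be finite for each $p$. We write $d(p,F)=\min_{x\in F}d(p,x)$ for finite $F$, with $d(p,\emptyset)=\infty$. All facilities have the same opening cost, which we scale to $1$.

A *weighted client* is a pair $(p,w)$ with $w$ a positive integer, and serving it by $x$ costs $w\,d(p,x)$. A *unit client* has $w=1$. When $d$ takes only the values $0$ and $\infty$, we have *unweighted set cover*. In that case we say that $x$ *covers* $p$ if $d(p,x)=0$, and client weights play no role.

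When a client arrives, the algorithm may open finitely many facilities. It then assigns the client irrevocably to an open one. Opening facilities early gives no extra power, since each opening can be postponed until first use. The input is fixed in advance, and we assume measurability wherever we take probabilities.

For a nonempty input $\mathcal P$ and $\mathcal S\subseteq X$, let $\mathrm{OPT}(\mathcal P,\mathcal S)$ be the infimum of
$$|F|+\sum_{(p,w)\in\mathcal P}w\,d(p,F)$$
over finite $F\subseteq\mathcal S$. Let $\mathrm{OPT}=\mathrm{OPT}(\mathcal P,X)$, and let $\mathrm{OPT}_1$ be the same infimum restricted to $|F|=1$. The set $\mathcal S$ stands for external advice, and $\mathcal S=X$ when there is none.

Let $R(n)$ be the infimum of all $\rho$ such that some randomized algorithm has expected cost at most $\rho\cdot\mathrm{OPT}$ on every input of at most $n$ unit clients. Define $R_1(n)$ in the same way with $\mathrm{OPT}_1$ in place of $\mathrm{OPT}$. Define $R^{\mathrm w}(n)$ like $R(n)$, but for weighted clients. We write $\log$ for the binary logarithm.

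**Definition 2.1.** Fix $\mathcal S\subseteq X$, an integer $\ell\ge1$, and parameters $\delta\in(0,1)$, $\eta\in(0,1]$ and $W\le\infty$. A sequence of weighted clients is *tight* if its total weight is at most $W$ and some $x\in\mathcal S$ serves it at total service cost at most $\eta$. An algorithm is *$(\ell,\delta,\eta,W)$-weak* if its expected cost is at most $(1-\delta)\ell$ on every tight sequence of exactly $\ell$ weighted clients.

A weak algorithm may behave arbitrarily on all other inputs.

## 3 The Online Algorithm and Its Analysis

All our upper bounds come from the following theorem.

**Theorem 3.1.** *Fix an objective, a set $\mathcal S\subseteq X$ and $n\ge2$. If an $(\ell,\delta,\eta,n)$-weak algorithm exists, then there is a randomized online algorithm whose expected cost on every input $\mathcal P$ of at most $n$ unit clients is*
$$O\!\left(\frac{\ell^2\log^2 n}{\delta\eta}\right)\cdot\mathrm{OPT}(\mathcal P,\mathcal S).$$
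*The hidden constant is absolute.*

**Corollary 3.1.1 (Dichotomy).** *For every objective, either $R^{\mathrm w}(n)=n$ for all $n\ge1$, or $R^{\mathrm w}(n)=O(\log^2 n)$ with a constant that depends on the objective. In the second case, one algorithm attains the bound without knowing $n$.*

**Corollary 3.1.2 (One cluster suffices).** *For every objective and $n\ge2$, we have $R_1(n)\le R(n)\le O(R_1(n)^2\log^2 n)$, with an absolute constant.*

The dichotomy also applies to the worst-case ratio over any *class* of objectives, such as a class of finite set systems. Take their disjoint union, with infinite service costs between components. Costs add over components, so the ratio of the union is the supremum of their ratios.

We now describe the algorithm. Let $\mathcal A$ be the weak algorithm and let $p_1,p_2,\dots$ be the input. We would like to run one copy of $\mathcal A$ on each optimal cluster, but there are exponentially many candidate clusters. We will see that a copy needs to hear fewer than $\ell$ clients of a cheap cluster, suitably weighted, to serve all of it well. This leaves at most $n^{2\ell}$ possibilities, and each becomes an adviser.

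**Notation 3.1.** A *script* is a list $\sigma=((t_1,w_1),\dots,(t_j,w_j))$ with $0\le j\le\ell$, times $1\le t_1<\dots<t_j\le n$, and weights $w_i\in[n]$. Let $\Gamma$ be the set of scripts with fewer than $\ell$ entries, and let $M=|\Gamma|\le n^{2\ell}$.

Run $\mathcal A$ on the weighted clients $(p_{t_i},w_i)$ with $t_i<t$. Let $F_t(\sigma)$ be the random set of the first $\ell$ facilities it opens, or all of them if there are fewer. The *loss* of $\sigma$ at time $t$ is
$$q_t(\sigma)=\min\big\{r\in[0,1]:\ r=1\ \text{ or }\ \Pr[d(p_t,F_t(\sigma))\le r]\ge\delta/2\big\}.$$

The minimum exists because distribution functions are right-continuous. The loss depends only on $p_1,\dots,p_t$ and on the entries of $\sigma$ before time $t$. By definition,
$$\Pr[d(p_t,F_t(\sigma))<q_t(\sigma)]\le\delta/2,\tag{1}$$
$$\Pr[d(p_t,F_t(\sigma))\le q_t(\sigma)]\ge\delta/2\quad\text{if }q_t(\sigma)<1.\tag{2}$$

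A *copy* of $\sigma$ is a simulation of $\mathcal A$ on that script, with its own independent random seed. A copy launched late replays the earlier entries. Each copy opens at most $\ell$ facilities in its lifetime.

---

**Algorithm 1** Algorithm OVERHEAR, with $\lambda=(2/\delta)\ln n$

1. Give each $\sigma\in\Gamma$ the mass $y_\sigma=1/M$, and launch $\mathrm{Poisson}(\lambda/M)$ copies of it.
2. When $p_t$ arrives, execute lines 3–7.
3. For every launched copy of every $\sigma$, open that copy's set $F_t(\sigma)$.
4. If no open facility serves $p_t$ at cost at most $1$, open some $x$ with $d(p_t,x)\le d_{\min}(p_t)+1/n$.
5. Assign $p_t$ to its cheapest open facility.
6. Let $r_t$ be the least $r\in[0,1]$ with $\sum_{\sigma:\,q_t(\sigma)\le r}y_\sigma\ge1$.
7. For each $\sigma$ with $q_t(\sigma)<r_t$, multiply $y_\sigma$ by $2^{\,r_t-q_t(\sigma)}$. If this increases $y_\sigma$ by $\xi$, launch $\mathrm{Poisson}(\lambda\xi)$ more copies of $\sigma$.

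---

All Poisson variables are independent. The total mass is always at least $1$, so $r_t$ is well defined. The masses and the values $r_t$ are deterministic functions of the input.

### 3.1 Algorithm Analysis

We state the four steps of the analysis here and prove them in the Supplementary Material. The first says that a tight sequence cannot surprise $\mathcal A$ at all $\ell$ of its steps.

**Lemma 3.2.** *Let $\sigma$ be a script with exactly $\ell$ entries, all at times within the input, such that $w_i\,q_{t_i}(\sigma)\ge1$ for every $i$. Then the sequence $(p_{t_i},w_i)_{i\le\ell}$ is not tight.*

It follows that every cheap cluster has a good adviser.

**Lemma 3.3.** *Let $x\in\mathcal S$, and let $C$ be a set of times with $\sum_{t\in C}\big(d(p_t,x)/\eta+1/n\big)\le1/4$. Then some $\sigma\in\Gamma$ satisfies $\sum_{t\in C}q_t(\sigma)\le6\ell$.*

The multiplicative update competes with the good advisers of all clusters at once.

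**Lemma 3.4.** *The final total mass is at most $1+\sum_t r_t$, and*
$$\sum_t r_t\le\frac{144\,\ell\log n}{\eta}\,\mathrm{OPT}(\mathcal P,\mathcal S).$$

Finally, the launched copies turn masses into facilities.

**Lemma 3.5.** *The expected cost of OVERHEAR is at most*
$$\ell\lambda\Big(1+\sum_t r_t\Big)+\sum_t r_t+\mathrm{OPT}(\mathcal P,\mathcal S)+2.$$

## 4 Lower Bounds

We give three lower bounds, all for set cover with $\mathcal S=X$. Their proofs are in the Supplementary Material. The first shows that Theorem 3.1 is optimal for constant $\delta$ and $\eta$.

**Theorem 4.1.** *There is an absolute constant $c_0$ such that, for every integer $D\ge1$, some unweighted set cover objective has the following properties:*

*(i) it has a $(12D,\frac14,1,\infty)$-weak algorithm;*

*(ii) $R_1(n)=O(D\log n)$ for $n\ge2$;*

*(iii) $R(n)=\Omega(D^2\log^2 n)$ for $n\ge(2D)^{c_0}$.*

For $D=1$ this gives a set system with $R(n)=\Theta(\log^2 n)$, so the dichotomy cannot be sharpened. Taking $D$ polynomial in $n$ shows that the exponent of $R_1$ in Corollary 3.1.2 cannot be lowered.

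The construction exploits the fact that the algorithm is not told which clients belong together. A few suitable clients from one cluster reveal a hidden string, while the clients of all clusters, taken together, reveal it only one bit at a time.

The other two bounds show that the reduction needs both uniform opening costs and randomization.

**Theorem 4.2.** *There is a set cover problem with non-uniform opening costs in which a deterministic algorithm is $3$-competitive against the best single facility, while every randomized algorithm has ratio $\Omega(n^{1/4})$ against $\mathrm{OPT}$.*

**Theorem 4.3.** *There is an unweighted set cover problem in which a deterministic algorithm is $2$-competitive against the best single facility, while every deterministic algorithm has ratio $\Omega(\sqrt n/\log n)$ against $\mathrm{OPT}$.*

## 5 Examples

**Projective clustering.** Here each cluster is summarized by a flat of low dimension. There are infinitely many flats, and discretizing them directly gives a bound that depends on the ambient dimension. The reduction avoids this dependence.

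**Theorem 5.1.** *Let $U\subseteq\mathbb R^N$ have squared diameter at most $\Delta$. Let $X$ be the set of $j$-dimensional affine flats, each with opening cost $1$, and let $d$ be the squared Euclidean distance. Then, for $n\ge2$ and independently of $N$,*
$$R(n)=O\big((j+1)^2\log^2(n(1+\Delta))\,\log^2 n\big).$$

**Covering points by lines.** On collinear points two openings suffice: any line through the first point, then the line through that point and the first uncovered one. This algorithm is weak with $\ell=4$, so $R(n)=O(\log^2 n)$.

**Piercing intervals by points.** Let each request be a uniformly random one of $L$ disjoint subintervals of the previous request. One point pierces them all. An algorithm with fewer than $n$ open points already pierces the next request with probability below $n/L$. Letting $L$ grow gives $R(n)=n$.

**Covering pairs by cuts.** Let the clients be pairs of distinct integers, and let a bipartition of the integers cover the pairs it separates. Opening one random bipartition, and then one for each uncovered pair, is weak with $\ell=4$. This system shatters an infinite matching, so the good side of the dichotomy includes systems of infinite VC and Littlestone dimension.

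## 6 Conclusion

With uniform opening costs, an online clustering objective has a polylogarithmic randomized ratio exactly when its one-cluster case does. With weighted clients, any improvement over the trivial algorithm implies a ratio of $O(\log^2 n)$. The main open question is computational. OVERHEAR maintains $n^{O(\ell)}$ masses, and it would be useful to know which objectives allow the same guarantee with polynomially many advisers.

# Supplementary Material

## A Properties of Scripts

PROOF OF LEMMA 3.2. Run $\mathcal A$ on the sequence, and let $I_i$ be the indicator of the event $w_i\,d(p_{t_i},F_{t_i}(\sigma))\ge1$. By the hypothesis and (1), $\mathbb E[I_i]\ge1-\delta/2$.

We claim that the cost of $\mathcal A$ is always at least $\sum_i I_i$. This is clear if $\mathcal A$ opens more than $\ell$ facilities. Otherwise $F_{t_i}(\sigma)$ is exactly the set that is open before the $i$-th client arrives. If $I_i=1$, then at step $i$ the algorithm either opens a facility or pays a service cost of at least $1$. This proves the claim.

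The expected cost is therefore at least $(1-\delta/2)\ell>(1-\delta)\ell$. Since $\mathcal A$ is weak, the sequence is not tight. $\square$

PROOF OF LEMMA 3.3. Put $z_t=d(p_t,x)/\eta+1/n$. We build a random script, starting from the empty one and scanning $C$ in increasing order. At time $t$, let $q$ be the loss $q_t$ of the current script.

- If $q<1/n$, do nothing.
- Otherwise let $w=\lceil1/q\rceil\in[n]$, and append $(t,w)$ with probability $1/w$.

Stop early if the script reaches $\ell$ entries. Call the result $\sigma$. Entries at times $t$ or later do not affect $q_t$, so the value used at time $t$ equals $q_t(\sigma)$. In particular, every entry satisfies $w_i\,q_{t_i}(\sigma)\ge1$.

Let $Z=\sum_i w_i z_{t_i}$. Given the past, time $t$ contributes at most $z_t$ to $Z$ in expectation. Hence $\mathbb E[Z]\le1/4$. If $Z\le1$, then $\sum_i w_i\,d(p_{t_i},x)\le\eta$ and $\sum_i w_i\le n$, so the sequence of $\sigma$ is tight. By Lemma 3.2 and Markov's inequality,
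$$\Pr[\sigma\text{ has }\ell\text{ entries}]\le\Pr[Z>1]\le1/4.$$

Let $T$ be the sum of $q_t(\sigma)$ over the scanned times. Since $\lceil1/q\rceil\le2/q$ for $0<q\le1$, each term is at most $1/n$ plus twice the conditional probability of appending at that time. At most $\ell$ entries are appended, so $\mathbb E[T]\le1+2\ell\le3\ell$. Thus $\Pr[T>6\ell]\le1/2$.

With probability at least $1/4$, then, $\sigma$ has fewer than $\ell$ entries and $T\le6\ell$. In that case $\sigma\in\Gamma$ and all of $C$ was scanned. $\square$

## B Properties of Algorithm OVERHEAR

PROOF OF LEMMA 3.4. By the minimality of $r_t$, the scripts updated at time $t$ have total mass below $1$ before the update. As $2^a-1\le a$ on $[0,1]$, the total mass grows by at most $r_t$. This proves the first claim.

A mass is increased only while it is below $1$, and then by a factor of at most $2$. So no mass exceeds $2$, and for every $\sigma\in\Gamma$,
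$$\sum_t\max\{0,\,r_t-q_t(\sigma)\}\le\log(2M)\le1+2\ell\log n.\tag{3}$$

Fix a solution $F\subseteq\mathcal S$ of finite cost $K\ge1$, and give time $t$ the *size* $z_t=d(p_t,F)/\eta+1/n$. Partition the times into groups as follows. Each time of size above $1/8$ forms its own group. For each $x\in F$, go through the remaining times served by $x$, and close the current group as soon as its total size exceeds $1/8$. Groups of this second kind have size at most $1/4$.

All but at most $|F|$ groups have size above $1/8$. The number of groups is therefore at most
$$|F|+8\sum_t z_t\le 8K/\eta+8\le16K/\eta.$$

Every group $C$ has a script $\sigma\in\Gamma$ with $\sum_{t\in C}q_t(\sigma)\le6\ell$. For the first kind any script works, because losses are at most $1$. For the second kind this is Lemma 3.3. By (3),
$$\sum_{t\in C}r_t\le6\ell+1+2\ell\log n\le9\ell\log n.$$
Summing over the groups and taking the infimum over $F$ gives the second claim. $\square$

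PROOF OF LEMMA 3.5. At any time, the numbers of copies of the scripts are independent Poisson variables with means $\lambda y_\sigma$. By Lemma 3.4, line 3 costs at most $\ell\lambda(1+\sum_t r_t)$ in expectation over the whole run.

Let $m_t$ be the minimum of $1$ and the cheapest service cost of $p_t$ after line 3. Lines 4 and 5 together cost at most $m_t+d_{\min}(p_t)+1/n$.

We claim that $\mathbb E[m_t]\le r_t+1/n$. This is immediate if $r_t=1$. If $r_t<1$, the scripts with $q_t(\sigma)\le r_t$ have total mass at least $1$ when line 3 is executed. By (2), each of their copies independently offers a facility of service cost at most $r_t$ with probability at least $\delta/2$. The number of copies that do so is Poisson with mean at least $\lambda\delta/2=\ln n$. It is zero with probability at most $1/n$, which proves the claim.

Now sum over $t$ and use $\sum_t d_{\min}(p_t)\le\mathrm{OPT}(\mathcal P,\mathcal S)$. $\square$

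### B.1 Proof of Theorem 3.1 and Its Corollaries

PROOF OF THEOREM 3.1. Substitute Lemma 3.4 into Lemma 3.5, and use $\mathrm{OPT}(\mathcal P,\mathcal S)\ge1$. $\square$

PROOF OF COROLLARY 3.1.1. Fix $\varepsilon>0$. Opening a nearly cheapest facility for each client costs at most $n+\varepsilon+\sum w\,d_{\min}(p)$, while $\mathrm{OPT}\ge1+\sum w\,d_{\min}(p)$. Hence $R^{\mathrm w}(n)\le n$ for all $n$.

Suppose that $R^{\mathrm w}(\ell)<\ell$ for some $\ell$, and let $\mathcal A$ have ratio $\rho<\ell$ on $\ell$ weighted clients. Choose $\eta\in(0,1]$ with $\rho(1+\eta)<\ell$, and set $\delta=1-\rho(1+\eta)/\ell$. Tight sequences have $\mathrm{OPT}\le1+\eta$, so $\mathcal A$ is $(\ell,\delta,\eta,\infty)$-weak.

Consider the new objective whose clients are the pairs $(p,w)$, with service cost $w\,d(p,x)$. Its unit clients are the weighted clients of the original objective. Giving $(p,w)$ a further weight $w'$ yields the original weighted client $(p,ww')$, so $\mathcal A$ is also weak for the new objective. Theorem 3.1 gives $R^{\mathrm w}(n)=O(\log^2 n)$.

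If $n$ is unknown, cut the input into blocks of lengths $n_i=2^{2^i}$ for $i\ge0$, and restart on each block. The optimum of a block is at most $\mathrm{OPT}$. Block $i\ge1$ is reached only if $n_i\le n^2$, so the values $\log^2 n_i$ of the blocks reached sum to $O(\log^2 n)$. $\square$

PROOF OF COROLLARY 3.1.2. The first inequality follows from $\mathrm{OPT}\le\mathrm{OPT}_1$. Inputs with one client show that $R_1(n)\ge1$.

Let $\mathcal B$ have ratio $\rho=2R_1(n)$ against $\mathrm{OPT}_1$ on at most $n$ unit clients. Define $\mathcal A$ as follows. On $(p,w)$, it gives $w$ copies of $p$ to $\mathcal B$, opens whatever $\mathcal B$ opens, and uses the cheapest open facility. It pays no more than $\mathcal B$.

A tight sequence with $\eta=1$ and $W=n$ expands to at most $n$ unit clients with $\mathrm{OPT}_1\le2$. So $\mathcal A$ is $(\lceil4\rho\rceil,\frac12,1,n)$-weak, and Theorem 3.1 applies. $\square$

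## C Lower Bounds: the Analysis

The first construction combines polynomial interpolation with two known devices. One is the random binary descent familiar from online lower bounds, including that of Almanza et al. [2021]. The other is the complementary-sets gadget of Lund and Yannakakis [1994].

PROOF OF THEOREM 4.1. The set system is a disjoint union with one component for each integer $k\ge2$. Fix $k$ and put $H=Dk$. Let $Q$ be a prime with $B<Q\le2B$, where $B=\max\{2^k,H^2\}$. Fix an injection $e:[H]^2\to\mathbb Z_Q$.

Let $\mathcal Y$ be a family of subsets of $\mathbb Z_{k^2}$ with the following property. For all disjoint $A,A'\subseteq\mathbb Z_{k^2}$ with $|A|+|A'|\le k$, some $Y\in\mathcal Y$ avoids $A$ and contains $A'$. There are at most $(2k^2+1)^k$ such pairs, and a uniformly random subset works for a given pair with probability at least $2^{-k}$. By a union bound, we can take $|\mathcal Y|=2^{O(k)}$.

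*Facilities.* A facility is a tuple $x=(\theta,b,\epsilon,\gamma,u)$, where
$$\theta\in\{0,1\}^H,\quad b\in\mathbb Z_Q,\quad\epsilon\in\{+,-\},\quad\gamma:[H]^2\to[D],\quad u:[H]^2\to\mathbb Z_{k^2}.$$
Read $\theta$ as $D$ integers $\theta^{(1)},\dots,\theta^{(D)}$ of $k$ bits each, and let $P_x(z)=b+\sum_{i=1}^D\theta^{(i)}z^i$ over $\mathbb Z_Q$. Any $D+1$ values of $P_x$ at distinct points determine $\theta$ and $b$.

*Clients.* A *cell* is a tuple $(s,t,c,\tau,a)$ with $s,t\in[H]$, $c\in[D]$, $\tau\in\{0,1\}^s$ and $a\in\mathbb Z_Q$. The facility $x$ *visits* this cell if
$$\tau\text{ is a prefix of }\theta,\qquad\gamma(s,t)=c,\qquad P_x(e(s,t))=a.$$
Every cell is visited by some facility. Each cell contains one client for each pair $(g,Y)\in\mathbb Z_{k^2}\times\mathcal Y$. A facility covers this client if it visits the cell and either

- $\epsilon=+$ and $u(s,t)\in Y$, or
- $\epsilon=-$ and $u(s,t)-g\notin Y$.

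Call a facility *scrambled* if its pair $(\epsilon,u)$ is chosen uniformly at random. A scrambled facility covers any given client of a cell it visits with probability exactly $1/2$.

*Proof of (i) and (ii).* Suppose that one facility $x^*$ covers the input. Distinct cells visited by $x^*$ have distinct pairs $(s,t)$. Hence any $D+1$ distinct cells of the input determine the values $\theta$ and $b$ of $x^*$. Consider the following algorithm.

1. When one of the first $D+1$ distinct cells first appears, open a scrambled facility that visits it.
2. Once $D+1$ cells have appeared, compute $\theta$ and $b$. For each $c\in[D]$, open a scrambled facility with these values and with $\gamma\equiv c$.
3. If the current client is still uncovered, open any facility that covers it.

The cell of each client is visited by an open scrambled facility before step 3. So the expected cost on $\ell$ clients is at most $2D+1+\ell/2$. For $\ell=12D$ this is at most $3\ell/4$, proving (i). If each scrambled facility is replaced by $\lceil\log n\rceil$ independent ones, the expected cost on $n$ clients is at most $(2D+1)\lceil\log n\rceil+1$. This proves (ii).

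*Proof of (iii).* Draw $\theta^*\in\{0,1\}^H$ uniformly. The input has *levels* $s=1,\dots,H$, each made of *stages* $t=1,\dots,H$. In stage $(s,t)$, draw $c_{st}\in[D]$ and $g_{st}\in\mathbb Z_{k^2}$ uniformly and independently. Then, for every $a\in\mathbb Z_Q$ and $Y\in\mathcal Y$, present the client $(g_{st},Y)$ of the cell $(s,t,c_{st},\theta^*_{\le s},a)$.

For each $b$, take the two facilities with string $\theta^*$ and $\gamma(s,t)=c_{st}$ such that one has $\epsilon=+$ and $u\equiv0$, and the other has $\epsilon=-$ and $u(s,t)=g_{st}$. In the input cells that they visit, the first covers the presented clients with $0\in Y$ and the second covers those with $0\notin Y$. Therefore $\mathrm{OPT}\le2Q$.

By averaging over random seeds, it suffices to consider a deterministic algorithm. Let $K$ be the number of facilities it opens. During level $s$, call an open facility *live* if its string starts with $\theta^*_{\le s}$. Call a stage *light* if at most $HQ/4$ facilities are live when it begins.

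Consider a light stage, and condition on $\theta^*_{\le s}$ and on all earlier stages. Choose $a$ uniformly at random. Each live facility visits the corresponding cell with probability $1/(DQ)$, over $c_{st}$ and $a$, and no other open facility visits it. The expected number of visitors is thus at most $k/4$. So with probability at least $3/4$ there are at most $k$ visitors.

In that case, let $A^+$ and $A^-$ be the sets of values $u(s,t)$ of the visitors of each sign. Over $g_{st}$, the sets $A^+$ and $A^--g_{st}$ intersect with probability at most $|A^+||A^-|/k^2\le1/4$. If they are disjoint, some $Y\in\mathcal Y$ avoids the first and contains the second. The corresponding client is then uncovered when the stage begins.

So, in expectation, at least $Q/2$ cells of a light stage contain a presented client that is uncovered at its start. A facility visits at most one cell of a stage. Hence
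$$\mathbb E[K]\ge\frac Q2\,\mathbb E[\text{number of light stages}].\tag{4}$$

Call a level *heavy* if one of its stages is not light, and let $h$ be the expected number of heavy levels $s<H$. More than $HQ/4$ facilities are live at the end of a heavy level. The next bit of $\theta^*$ is independent of the past, so each of them stops being live with probability $1/2$. This happens at most once to each facility, so $\mathbb E[K]\ge hHQ/8$.

On the other hand, (4) gives $\mathbb E[K]\ge(H-1-h)HQ/2$. Combining the two bounds with weights $4/5$ and $1/5$ gives $\mathbb E[K]\ge(H-1)HQ/10$. The ratio is therefore at least $H(H-1)/20=\Omega(D^2k^2)$.

The input has $H^2Q|\mathcal Y|\le D^4\,2^{c_1k}$ clients, for an absolute constant $c_1$. Let $c_0=\max\{8,4c_1\}$ and $n\ge(2D)^{c_0}$. Then $k=\lfloor(\log n)/(2c_1)\rfloor$ is at least $2$ and gives at most $n$ clients. This proves (iii). $\square$

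PROOF OF THEOREM 4.2. Take a disjoint union with one component for each $D\ge2$. Fix a prime $Q\in(D^2,2D^2]$ and an injection $e:[D]^2\to\mathbb Z_Q$. The clients are the tuples $(s,t,\tau,a)$ with $s,t\in[D]$, $\tau\in\{0,1\}^s$ and $a\in\mathbb Z_Q$.

Each client has a *private* facility of cost $1$ that covers only that client. For each $\theta\in\{0,1\}^D$ and $b\in\mathbb Z_Q$ there is also a *large* facility of cost $D$. It covers $(s,t,\tau,a)$ if $\tau$ is a prefix of $\theta$ and $b+\sum_{i=1}^D\theta_i\,e(s,t)^i=a$.

Distinct clients covered by one large facility have distinct pairs $(s,t)$, so any $D+1$ of them determine it. Consider the algorithm that opens private facilities for uncovered clients and, after $D+1$ distinct clients, opens the large facility that covers them if there is one. It pays $1$ if the input has one distinct client. If the input has more and one facility covers it, that facility costs $D$ and the algorithm pays at most $2D+1\le3D$.

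For the lower bound, draw $\theta^*$ uniformly. In level $s=1,\dots,D$, present all $DQ$ clients $(s,t,\theta^*_{\le s},a)$. The $Q$ large facilities with string $\theta^*$ cover the input, so $\mathrm{OPT}\le DQ$.

Fix a deterministic algorithm. At the end of level $s$, let $N_s$ be the number of open private facilities of that level's clients. Let $Z_s$ be the number of open large facilities whose string starts with $\theta^*_{\le s}$. A large facility covers at most $D$ clients of a level, so $N_s+DZ_s\ge DQ$.

For $s<D$, the next bit of $\theta^*$ permanently rules out $Z_s/2$ of these large facilities in expectation. The expected cost is therefore at least
$$\sum_{s<D}\mathbb E\big[N_s+DZ_s/2\big]\ge(D-1)DQ/2.$$
So the ratio is at least $(D-1)/2$ on $D^2Q\le2D^4$ clients. $\square$

PROOF OF THEOREM 4.3. Take a disjoint union with one component for each prime $q$. The clients are the pairs $(L,Y)$, where $L$ is a line of the plane $\mathbb Z_q^2$ and $Y\subseteq L$ has at least $q/2$ points. The facilities are the lines and the points. The client $(L,Y)$ is covered by $L$ and by the points of $Y$.

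Suppose that one facility covers the input. Open the line $L$ of the first client. If a client with another line $L'$ arrives, the covering facility must be the point $L\cap L'$, and we open it. This costs at most $2$.

Now fix any deterministic algorithm, and suppose that it has opened fewer than $q^2/4$ facilities. In each of the $q+1$ parallel classes, fewer than $q/2$ lines contain more than $q/2$ open points. So more than $q^2/2$ lines contain at most $q/2$ open points, and one of them, say $L$, is not open. Present $(L,Y)$, where $Y$ is the set of unopened points of $L$. This client forces an opening.

Repeating this forces cost at least $q^2/4$ within $\lceil q^2/4\rceil$ clients. A uniformly random point covers each of these clients with probability at least $1/(2q)$. Hence $\lceil4q\ln q\rceil$ random points cover them all with positive probability, and the ratio is $\Omega(q/\log q)$. Choosing a prime $q\in[\sqrt n/2,\sqrt n]$ completes the proof. $\square$

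## D Projective Clustering

PROOF OF THEOREM 5.1. We give a weak algorithm with $\eta=1$ and $W=n$. It keeps a list of *stored* weighted clients, with total weight $\omega$, weighted mean $\mu$, and scatter matrix $T=\sum w\,(p-\mu)(p-\mu)^{\top}$.

Let $V$ be the flat through $\mu$ spanned by $j$ leading eigenvectors of $T$. By principal component analysis, $V$ minimizes the service cost of the stored clients. That minimum is the sum of the remaining eigenvalues of $T$.

The algorithm stores the first client, and every later client $(p,w)$ with $w\,d(p,V)>1/2$. After storing a client, it recomputes $V$ and opens it. Every client is served by the current $V$.

On a tight sequence, the remaining eigenvalues always sum to at most $1$. So a stored client costs at most $2$, including the opening, and any other client costs at most $1/2$. It remains to count the stored clients after the first.

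Storing $(p,w)$ adds $\kappa vv^{\top}$ to $T$, where $v=p-\mu$ and $\kappa=w\omega/(w+\omega)$ are computed before the update. If $w>\omega$, then $\omega$ at least doubles, which happens at most $\log n$ times. Otherwise $\kappa\ge w/2$, and $\det(I+T)$ is multiplied by
$$1+\kappa\,v^{\top}(I+T)^{-1}v\ \ge\ 1+\frac w2\cdot\frac{d(p,V)}2\ >\ \frac98.$$
The first inequality holds because the eigenvalues of $T$ in the directions orthogonal to $V$ are at most $1$.

The determinant starts at $1$ and never decreases. The trace of $T$ is at most $n\Delta$, so $\ln\det(I+T)\le j\ln(1+n\Delta)+1$. The number of stored clients is therefore at most
$$K=1+\log n+\frac{1+j\ln(1+n\Delta)}{\ln(9/8)}.$$

For $\ell=\lceil8K\rceil$, the cost on a tight sequence of $\ell$ clients is at most $2K+\ell/2\le3\ell/4$. The algorithm is thus $(\ell,\frac14,1,n)$-weak, and Theorem 3.1 gives the result. $\square$
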